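# Episodic reinforcement learning with non-concave utilities: the minimax regret for every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic reinforcement learning (RL) with vector rewards, where a policy is scored by a known utility of its expected total reward. The utility is Lipschitz in some norm but need not be concave, and each episode is scored separately. For every norm and every sufficiently large number of episodes $K$, we show that the minimax regret is $T\sqrt{HSAK}$ up to logarithmic factors. Here $H$, $S$ and $A$ are the numbers of steps, states and actions, and $T$ is the type-2 constant of the norm. For the Euclidean and maximum norms, an arbitrary Lipschitz utility of many objectives is therefore about as easy to learn as one scalar reward. For the $\ell_1$ norm on $d$ objectives, the regret is $\sqrt d$ times larger. The upper bound holds for all $K$ and extends to arbitrary closed constraint sets.

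## 1 Introduction

Many goals in RL involve several expected quantities at once. A service may have to meet any one of several specifications, or reach a threshold for as many user groups as possible. A robot may have to imitate one of several demonstrators, or behave unlike all the policies found so far. Each goal is a function of a vector of expected rewards, and in general none is concave. The usual tools for multi-objective RL, such as Lagrangian duality and averaging over episodes, rely on concavity.

In this paper we ask how fast such *non-concave utilities* can be learned in an unknown environment. For one scalar reward with total at most one, the optimal regret is $\widetilde\Theta(\sqrt{HSAK})$. Standard analyses with $d$ objectives lose a further factor $\sqrt S$ or $\sqrt{\min\{d,S\}}$, even for concave utilities. We show that the correct factor for general utilities is the type-2 constant $T$ of the norm that measures the rewards. We prove an upper bound (Section 3), transfer it to non-convex constraints (Section 4), and give a matching lower bound for every norm (Section 5).

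| Norm | Minimax regret for large $K$, up to logarithms |
|---|---|
| $\ell_p$ on $\mathbb R^d$, $2\le p\le\infty$ | $\sqrt{HSAK}$ |
| $\ell_p$ on $\mathbb R^d$, $1\le p\le 2$ | $d^{1/p-1/2}\sqrt{HSAK}$ |
| Operator norm on matrices | $\sqrt{HSAK}$ |
| Any norm | $T\sqrt{HSAK}$ |

Our starting point is an idea of Brantley et al. (2020). To be optimistic about a non-monotone objective, they keep the empirical transitions and let the planner move each reward up or down by a bonus. A continuity argument shows that some such perturbation reproduces the true value of the optimal policy *exactly*. The bonus is small because it has to be valid for only this one policy.

Exact matching gives optimism for any utility, concave or not. However, the planner's policy can overfit the empirical transitions, which is where their analysis loses $\sqrt S$. We therefore keep the planner's value vector as a *target* and discard its policy. We reach the target with a mixture of policies that are greedy for linear combinations of the objectives. A chaining argument controls all these policies at once, at a cost of $T$. Each may have poor utility by itself, so we assemble the mixture by *rehearsing* on stored samples and play it only when it is complete.

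**Related work.** The closest work is that of Brantley et al. (2020), which builds on the bandit results of Agrawal and Devanur (2014). They treat concave objectives and convex constraints, evaluated on the average over episodes. Yu et al. (2021) and Miryoosefi and Jin (2022) treat convex sets in the Euclidean norm, and Wu et al. (2021) treat changing linear preferences. The sample complexities in these three papers carry a factor $\min\{d,S\}$. Recent work covers concave utilities with linear features (Lin et al., 2026) and multiple objectives with a generative model (Wang, 2026).

Regret without cancellation between episodes has been studied for linear constraints (Efroni et al., 2020; Zhou, 2026). Non-concave utilities have been approached with gradient methods, which seek stationary points (Barakat et al., 2023; Liu et al., 2026). We know of no earlier characterization of their minimax regret.

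We borrow several techniques. Online learning is used to approach a target by Abernethy et al. (2011) and Miryoosefi et al. (2019). Feeding a simulated learner from stored samples follows Mandel et al. (2015). The total-variance argument follows Azar et al. (2017), and the union bound over sample-count profiles is due to Zhang et al. (2024). Type is linked to shattering by Gurvits (2001), and chained exponential weights appear in Cesa-Bianchi et al. (2017). Our hard instances use the layout of Domingues et al. (2021).

## 2 Model and preliminaries

**Vector-valued Markov decision process.** There are $S$ states, $A$ actions, $H$ steps and a fixed initial state $s_0$. We call $x=(h,s,a)$ a *pair* and write $D=HSA$. A visit to $x$ yields a random reward $R\in\mathbb R^d$ with mean $r(x)$ and a next state with law $p_x$. These distributions are unknown.

We fix a known norm $\|\cdot\|$ on $\mathbb R^d$, with dual unit ball $B^*$. We assume that there are numbers $\bar r(x)$, possibly unknown, such that
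$$\|R\|\le \bar r(x)\ \text{ at } x,\qquad \sum_h \bar r(x_h)\le 1 \tag{1}$$
along every path, from any step and state, whose transitions have positive probability. The common convention of unit rewards at every step corresponds to $\bar r\equiv 1/H$, with all regret bounds multiplied by $H$.

**Protocol and objective.** In episode $k\in[K]$ the learner commits to a policy $\pi_k$, runs it, and observes the states and rewards. Policies may randomize, in particular by drawing one of several Markov policies at the start of the episode. Let $\mu^\pi(x)$ be the probability that $\pi$ visits $x$, and let $v(\pi)=\sum_x\mu^\pi(x)r(x)$.

The learner knows a utility $f:\mathbb R^d\to\mathbb R$. Let $\pi^\star$ maximize $f(v(\pi))$. We may take $\pi^\star$ to be a randomized Markov policy, since such policies realize all occupation measures. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(f(v(\pi^\star))-f(v(\pi_k))\Big).$$

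**Type constant.** The type-2 constant $T\ge1$ is the least number such that
$$\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|\le T\Big(\sum_i\|y_i\|^2\Big)^{1/2}$$
for all finite families $(y_i)$, where the $\sigma_i$ are independent uniform signs. For $\ell_p$ it is $d^{1/p-1/2}$ when $p\le2$ and $O(\sqrt{\ln 2d})$ when $p\ge2$. It is also $O(\sqrt{\ln 2d})$ for the operator norm.

**Parameters.** We write $C$ and $c$ for positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$ and sufficiently large absolute constants $c_0,c_1$, set
$$\iota=\ln\frac{30DK}{\delta},\qquad \kappa=c_0T^2\iota^2,\qquad \epsilon=\sqrt{\frac{\kappa D}{K}},\qquad \beta=\frac{c_1\kappa}{\epsilon}.$$
We assume $\epsilon<1$, since our upper bounds are trivial otherwise. Let $L=\lceil\log_2(1/\epsilon)\rceil=O(\iota)$ and $\gamma_l=2^{-l}$ for $0\le l\le L$. Then $\epsilon/2<\gamma_L\le\epsilon$.

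**Tabular estimates.** Successive observations at $x$ are dealt in rotation to three lists: a *reward list*, a *model list* and a *rehearsal list*. In the analysis, all lists are infinite, independent and drawn in advance.

A *profile* $N$ gives each pair a level $N(x)\in\{0,1,2,4,\dots\}\cap[0,K]$. A pair is *open* if $N(x)>\beta$ and *closed* otherwise. For an open pair, $\widehat r(x)$ is the average of the first $N(x)$ rewards in its reward list. Likewise, $\widehat p_x$ is the empirical law of the first $N(x)$ next states in its model list. For a closed pair, $\widehat r(x)=0$.

**Preliminaries for the analysis.** For a kernel $P$, we write $P_x\Phi$ and $\mathrm{Var}_{P_x}(\Phi)$ for the mean and variance of $\Phi(h+1,s')$ under $s'\sim P_x$. For a list $y$ of vectors and a linear functional $\theta$, define the seminorm
$$|\theta|_y=\max_{i:\,y_i\ne0}|\theta(y_i)|/\|y_i\|,$$
where an empty maximum is zero. The next two lemmas are proved in Appendix B.1.

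**Lemma 2.1.** *For any list $y$ of at most $D+1$ vectors and $0\le l\le L$, there is a $\gamma_l$-net $\mathcal N_l(y)\subset B^*$ of $B^*$ in $|\cdot|_y$ with $\ln|\mathcal N_l(y)|\le\kappa/\gamma_l^2$. We can take $\mathcal N_0(y)=\{0\}$.*

We fix one such family of nets for each list.

**Lemma 2.2.** *For such a list, let $\mathcal Y$ be the convex hull of $0$ and the vectors $\pm y_i/\|y_i\|$ with $y_i\neq0$. There is a deterministic rule that chooses $\theta_t\in B^*$ from $g_1,\dots,g_{t-1}$ so that, for every sequence in $\mathcal Y$ and every $m$,*
$$\Big\|\sum_{t\le m}g_t\Big\|\le\sum_{t\le m}\theta_t(g_t)+m\epsilon+CL\sqrt{\kappa m}.$$

## 3 Algorithm and analysis for non-concave utilities

**Bonus-enhanced model.** Fix a profile. Let $q(x)=\beta/N(x)$ at open pairs and $q(x)=1$ at closed pairs. For a policy $\pi$ and a kernel $P\in\{p,\widehat p\}$, consider the following *stopped process*. On arrival at $x$, it stops with probability $q(x)$. Otherwise it moves according to $P_x$.

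Let $\mu^{\pi,P}(x)$ be the probability of arriving at $x$ and not stopping there. Let $\chi^{\pi,P}$ be the probability of stopping at some step. The estimated value and the bonus are
$$\widehat v(\pi)=\sum_x\mu^{\pi,\widehat p}(x)\widehat r(x),\qquad b(\pi)=(L^2+3)\epsilon+2\chi^{\pi,\widehat p}.$$
The planner chooses a policy together with a direction $\alpha$ in which to apply the bonus:
$$\max_{\pi,\ \|\alpha\|\le1} f(z)\qquad\text{s.t.}\qquad z=\widehat v(\pi)+\alpha\,b(\pi),\quad\|z\|\le1. \tag{2}$$
We call the optimal $z$ the *target*.

For $\theta\in B^*$ we also use a scalar version of this model. Set $V_\theta(H+1,\cdot)=0$ and
$$Q_\theta(x)=2q(x)+(1-q(x))\big(\theta(\widehat r(x))+\widehat p_xV_\theta\big),\qquad V_\theta(h,s)=\max_aQ_\theta(h,s,a).$$
Let $\pi^\theta$ be the greedy policy, with ties broken in a fixed order. Since $V_\theta(1,s_0)=\max_\pi[\theta(\widehat v(\pi))+2\chi^{\pi,\widehat p}]$, the target satisfies
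$$\theta(z)\le V_\theta(1,s_0)+(L^2+3)\epsilon\qquad\text{for all }\theta\in B^*. \tag{3}$$

**Our algorithm.** The algorithm works in blocks, each with a fixed profile and target $z$. Within a block, the rule of Lemma 2.2 proposes functionals $\theta_t$. We round each one to the net $\mathcal N_L(\widehat r)$ and simulate its greedy policy on unread entries of the rehearsal lists. The gap between $z$ and the simulated reward goes back to the rule.

The block ends when the number of simulated arrivals at some pair reaches a power of two. If it contained $m$ rehearsals, we play the uniform mixture of their policies for $64m$ real episodes. These episodes supply the samples for later blocks. Appendix A gives the formal description.

**Exact matching and error decomposition.** The first lemma extends the matching argument of Brantley et al. (2020) to a general norm. It is proved in Appendix B.3.

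**Lemma 3.1.** *With probability at least $1-\delta/5$, the following hold for every profile. Each open pair satisfies $\|\widehat r(x)-r(x)\|\le\bar r(x)\sqrt{\kappa/N(x)}$. Moreover, there is $\alpha$ with $\|\alpha\|\le1$ and*
$$v(\pi^\star)=\widehat v(\pi^\star)+\alpha\,b(\pi^\star).$$

Thus $v(\pi^\star)$ is feasible for (2), and every target has utility at least $f(v(\pi^\star))$. The next result says that the greedy policies do not overfit. It is proved in Appendix B.4.

**Proposition 3.2.** *With probability at least $1-\delta/10$, there are numbers $Z_x\ge0$ with $\sum_xZ_x\le8\kappa D$ and the following property. For the profile of every block and every $\theta\in\mathcal N_L(\widehat r)$, writing $\mu=\mu^{\pi^\theta,p}$,*
$$V_\theta(1,s_0)\le\sum_x\mu(x)\theta(\widehat r(x))+2\chi^{\pi^\theta,p}+\epsilon+\frac{CL^2}{\epsilon}\sum_{x\text{ open}}\frac{\mu(x)Z_x}{N(x)}.$$

**Final guarantee.** The main theorem does not even require continuity of $f$. Its proof is in Appendix B.5.

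**Theorem 3.3.** *Let $f:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ be upper semicontinuous. With probability at least $1-\delta$, the targets $z_k$ in force during the real episodes satisfy $f(z_k)\ge f(v(\pi^\star))$ and*
$$\sum_{k=1}^K\|v(\pi_k)-z_k\|\le C\,T\sqrt{HSAK}\;\iota^4.$$
*In particular, if $f$ is $1$-Lipschitz, then $\mathrm{Reg}(K)\le CT\sqrt{HSAK}\,\iota^4$.*

The dimension $d$ enters only through $T$, and there is no additive lower-order term.

**Remark 3.4.** For $1$-Lipschitz $f$, returning $\pi_k$ for a uniformly random $k$ gives expected suboptimality $\varepsilon$ after $\widetilde O(T^2HSA/\varepsilon^2)$ episodes. Our guarantees are statistical. The algorithm uses large nets and maximizes a non-concave function, and we do not claim polynomial running time.

## 4 Non-convex constraints

**Setting and objective.** Let $f$ be $1$-Lipschitz. Let $\mathcal C\subset\mathbb R^d$ be a known closed set that contains $v(\pi)$ for at least one policy. The benchmark $\pi^\star$ now maximizes $f(v(\pi))$ subject to $v(\pi)\in\mathcal C$. The set may be disconnected or have empty interior.

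**Our algorithm.** We run the same algorithm with the utility that equals $f$ on $\mathcal C$ and $-\infty$ elsewhere. This utility is upper semicontinuous.

**Guarantee for non-convex constraints.** By Theorem 3.3, each target lies in $\mathcal C$ and has $f(z_k)\ge f(v(\pi^\star))$. The shortfall and the violation in episode $k$ are then both at most $\|v(\pi_k)-z_k\|$. This proves the following result.

**Theorem 4.1.** *With probability at least $1-\delta$, both*
$$\sum_{k=1}^K\big(f(v(\pi^\star))-f(v(\pi_k))\big)_+\qquad\text{and}\qquad\sum_{k=1}^K\mathrm{dist}(v(\pi_k),\mathcal C)$$
*are at most $CT\sqrt{HSAK}\,\iota^4$.*

With the maximum norm, $d$ equality or inequality constraints on expected consumption thus cost only a factor $O(\sqrt{\ln 2d})$.

## 5 Lower bound for every norm

**Setting.** A linear utility reduces to one scalar reward, so its regret does not grow with $T$. We construct a utility for which the learner must search among $\Omega(HSA)$ arms. To decide whether an arm is good, the learner has to locate its whole mean vector.

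**Guarantee.** The construction and its analysis are in Appendix C.

**Theorem 5.1.** *Fix any norm on $\mathbb R^d$. Let $S\ge16$, $A\ge2$, $H\ge2\log_2S$ and $K\ge Cd^3(HSA)^5$. There is a $1$-Lipschitz utility such that every learner, on some MDP satisfying (1), has*
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac{c\,T\sqrt{HSAK}}{\ln 2d}.$$

Together with Theorem 3.3 for $\delta=1/K$, this determines the minimax expected regret in this range, up to factors logarithmic in $H,S,A,K$ and $d$.

## 6 Conclusions

The statistical cost of a non-concave utility is governed by the type-2 constant of the reward norm. Exact matching supplies optimism for any utility, and rehearsal turns an optimistic target into a policy that nearly attains it.

Our lower bound needs polynomially large $K$, and we have not determined the rate for smaller $K$. It would also be useful to identify the non-concave utilities for which the rate can be attained in polynomial time.

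## Structure of the supplementary material

Appendix A specifies the algorithm and shows that it has enough samples. Appendix B proves the upper bound, and Appendix C proves the lower bound. Appendix D states the external results that we use, labelled (D1)–(D7).

## A Algorithm: formal description and supply of samples

Initialize counters $n(x)=0$. Repeat the following block until $K$ real episodes have been played. Rehearsals are numbered $t=1,2,\dots$ across blocks.

1. **Plan.** Let $N(x)$ be the largest power of two not exceeding $n(x)$, or $0$ if $n(x)=0$. Compute $\widehat r,\widehat p,q$ and the target $z$. Restart the rule of Lemma 2.2 for the list $(\widehat r,z)$.
2. **Rehearse.** Repeat these steps.
   - Obtain $\theta_t$ from the rule. Choose $\tilde\theta_t\in\mathcal N_L(\widehat r)$ with $|\theta_t-\tilde\theta_t|_{\widehat r}\le\epsilon$. Set $\tilde\pi_t=\pi^{\tilde\theta_t}$ and $Y_t=0$.
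   - Simulate $\tilde\pi_t$ from $s_0$. On arrival at $x$, increase $n(x)$ by one. If $x$ is closed, end the rehearsal. Otherwise add $\widehat r(x)$ to $Y_t$ and take the next state from the first unread entry of the rehearsal list of $x$.
   - Give $(z-Y_t)/2$ to the rule. By (1), this vector lies in $\mathcal Y$.
   - Go to step 3 if some counter became a power of two in this rehearsal, or if $t=K$.
3. **Play.** If the block had $m$ rehearsals, play the uniform mixture of their policies for $64m$ real episodes.

A *shortage* occurs if step 1 or 2 needs an entry that has not yet been observed. After a shortage the learner plays a fixed policy.

The *ideal run* performs steps 1 and 2 on the infinite lists, for exactly $K$ rehearsals. It agrees with the algorithm until a shortage occurs or the real episodes end. All statements about blocks and rehearsals, including Proposition 3.2, are proved for the ideal run. There are at most $2\iota$ levels, and at most $J=2D\iota$ blocks.

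Let $\mathbb E_t$ condition on all reward and model lists and on the rehearsals before $t$. Under this conditioning, rehearsal $t$ is a trajectory of $\tilde\pi_t$ in the true MDP, cut at the first closed pair. Let $w_t(x)$ be the probability that it arrives at $x$. Write $N_t$ and $q_t$ for the values in its block.

**Lemma A.1.** *With probability at least $1-\delta/10$, there is no shortage, and every pair $x$ satisfies*
$$\sum_{t:\,x\text{ open}}\frac{w_t(x)}{N_t(x)}\le10\iota,\qquad\sum_{t=1}^K w_t(x)q_t(x)\le15\beta\iota.$$

*Proof.* For each $x$, apply both parts of (D2) to the simulated arrivals. Apply its second part to the real visits, in the filtration of the real interaction. The total failure probability is at most $3De^{-\iota}\le\delta/10$. Note that $\beta\ge2\iota$.

Suppose that a block starts with no earlier shortage, and that $x$ is open at level $N$. Let $\Lambda$ be the sum of $w_t(x)$ over earlier rehearsals. Then $N\le2\Lambda+\iota$, so $\Lambda\ge N/4$. Since $\mu^{\tilde\pi_t}\ge w_t$, the conditional probabilities of visiting $x$ in earlier real episodes sum to at least $64\Lambda$. Hence there have been at least $32\Lambda-\iota\ge6N$ real visits. Each list thus has $2N$ observed entries. This suffices, because $n(x)\le2N$ throughout the block.

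The same bound on $n(x)$ shows that $\sum w_t(x)\le4N+2\iota\le5N$ over the rehearsals at an open level $N$. Similarly, the sum over all rehearsals in which $x$ is closed is at most $5\beta$. Summing over levels gives both inequalities. ∎

## B Analysis: upper bound (Sections 2 and 3)

Every transition that is possible under $\widehat p$ is possible under $p$, and $\|\widehat r(x)\|\le\bar r(x)$. Hence, for $P\in\{p,\widehat p\}$ and $\theta,\theta'\in B^*$,
$$\sum_x\mu^{\pi,P}(x)\bar r(x)\le1,\qquad|V_\theta|\le3,\qquad|V_\theta-V_{\theta'}|\le|\theta-\theta'|_{\widehat r}. \tag{4}$$
The measures $\mu^{\pi,P}$ vanish at closed pairs, so sums weighted by them run over open pairs.

### B.1 Nets and the online rule (Lemmas 2.1 and 2.2)

*Proof of Lemma 2.1.* Discard the zero vectors and normalize the others. Suppose that $B^*$ shatters $y_1,\dots,y_k$ at scale $\gamma$ with thresholds $\tau_i$, as defined in (D4). Every sign vector $\sigma$ then satisfies
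$$\Big\|\sum_i\sigma_iy_i\Big\|\ge k\gamma+\sum_i\sigma_i\tau_i.$$
Averaging over $\sigma$ gives $k\gamma\le T\sqrt k$, so $k\le T^2/\gamma^2$. Now apply (D4), noting that $\ln(2(D+1)/\gamma_l)=O(\iota)$. ∎

*Proof of Lemma 2.2.* Arrange the nets in a tree. The parent of a point of $\mathcal N_l$ is a nearest point of $\mathcal N_{l-1}$. Delete internal nodes with no descendant at level $L$. A leaf predicts its own functional. An internal node predicts the exponentially weighted average of its children's predictions. The rule outputs the prediction of the root, which lies in $B^*$.

All predictions below a node at level $l$ are within $2\gamma_l$ of that node in $|\cdot|_y$. Their values on a point of $\mathcal Y$ therefore differ by at most $4\gamma_l$. By (D3), the regret of the node against each child is at most
$$C\gamma_l\sqrt{m\ln|\mathcal N_{l+1}|}\le C\sqrt{\kappa m}.$$
Choose a functional that attains the norm of $\sum_{t\le m} g_t$, and a leaf within $\epsilon$ of it. Summing the regrets along the path to this leaf proves the claim. ∎

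### B.2 A total-variance lemma

**Lemma B.1.** *Let $\pi$ be a Markov policy, $P\in\{p,\widehat p\}$ and $\mu=\mu^{\pi,P}$. Let $|\Phi|\le g$ with $\Phi(H+1,\cdot)=0$, and let $e(x)\ge0$. Suppose that for all $(h,s)$, with $x=(h,s,a)$,*
$$\Phi(h,s)\le\mathbb E_{a\sim\pi}\Big[q(x)g+(1-q(x))\big(P_x\Phi+g\bar r(x)+e(x)\big)\Big].$$
*Then $\sum_x\mu(x)\mathrm{Var}_{P_x}(\Phi)\le8g^2+4g\sum_x\mu(x)e(x)$.*

*Proof.* Let $\Psi=\Phi+g\in[0,2g]$. The hypothesis says that $\Psi(h,s)\le u+u'$, where
$$u=\mathbb E_a[2gq+(1-q)P_x\Psi],\qquad u'=\mathbb E_a[(1-q)(g\bar r+e)].$$
This implies $\Psi(h,s)^2\le u^2+4gu'$. Indeed, the claim is clear if $\Psi\le u$, and otherwise $\Psi^2-u^2\le2\Psi(\Psi-u)\le4gu'$. Jensen's inequality applied to $u^2$ now gives
$$\Psi(h,s)^2\le\mathbb E_a\Big[4g^2q+(1-q)\big(P_x(\Psi^2)-\mathrm{Var}_{P_x}(\Phi)+4g(g\bar r+e)\big)\Big].$$
Unroll this from $(1,s_0)$. The stopping and terminal terms together contribute at most $4g^2$. By (4), so do the terms with $\bar r$. The left side is nonnegative, and the result follows. ∎

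### B.3 Exact matching (Lemma 3.1)

*Rewards.* Symmetrization and the definition of $T$ give $\mathbb E\|\widehat r(x)-r(x)\|\le2T\bar r(x)/\sqrt N$ at level $N$. By McDiarmid's inequality, the norm exceeds its mean by more than $\bar r(x)\sqrt{2\lambda/N}$ with probability at most $e^{-\lambda}$. Take $\lambda=\kappa/8$ and a union bound over pairs and levels. This proves the first claim, with failure probability at most $\delta/10$. Since $\bar r\le1$, it implies
$$\|\widehat r(x)-r(x)\|\le\epsilon\,\bar r(x)+\frac{\kappa}{\epsilon N(x)}. \tag{5}$$

*Transitions.* For a functional $\psi$, let $U^\psi$ be the value function of $\pi^\star$ in the true, unstopped MDP with rewards $\psi(r(x))$. It is deterministic and linear in $\psi$, and $|U^\psi|\le|\psi|_r$.

For $1\le l\le L$, consider all differences $\psi$ between a point of $\mathcal N_l(r)$ and a point of $\mathcal N_{l-1}(r)$ with $|\psi|_r\le3\gamma_l$. There are at most $\exp(2\kappa/\gamma_l^2)$ of them. Apply the empirical bound in (D1) with $\lambda=3\kappa/\gamma_l^2$. With probability at least $1-\delta/10$, for all $l$, all such $\psi$, all pairs and all positive levels,
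$$|(p_x-\widehat p_x)U^\psi|\le\frac C{\gamma_l}\left(\sqrt{\frac{\kappa\,\mathrm{Var}_{\widehat p_x}(U^\psi)}{N(x)}}+\frac{\kappa}{N(x)}\right). \tag{6}$$

*Chaining.* Fix any profile. Write $\mu=\mu^{\pi^\star,\widehat p}$, $\chi=\chi^{\pi^\star,\widehat p}$ and $\tilde v=\sum_x\mu(x)r(x)$. Since $\chi\ge\sum_x\mu(x)q(x)$,
$$W:=\kappa\sum_x\frac{\mu(x)}{N(x)}\le\frac{\kappa\chi}{\beta}=\frac{\epsilon\chi}{c_1}.$$
Given $\theta\in B^*$, choose $\theta_l\in\mathcal N_l(r)$ within $\gamma_l$ of it. Put $\psi_l=\theta_l-\theta_{l-1}$ and
$$E_l=\sum_x\mu(x)\,|(p_x-\widehat p_x)U^{\psi_l}|.$$
Unroll the Bellman equation of $U^{\theta_L}=\sum_lU^{\psi_l}$ along the stopped empirical process. A stopped trajectory leaves a remaining value of at most one. Therefore
$$\theta(v(\pi^\star)-\tilde v)\le2\epsilon+\theta_L(v(\pi^\star)-\tilde v)\le2\epsilon+\chi+\sum_{l=1}^LE_l.$$

Lemma B.1 applies to $U^{\psi_l}$ with $P=\widehat p$, $g=3\gamma_l$ and $e(x)=|(p_x-\widehat p_x)U^{\psi_l}|$. It bounds the total variance by $C(\gamma_l^2+\gamma_lE_l)$. By (6) and Cauchy–Schwarz,
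$$E_l\le C\Big(\sqrt{W(1+E_l/\gamma_l)}+W/\gamma_l\Big),\qquad\text{hence}\qquad E_l\le C\big(\sqrt W+W/\gamma_l\big).$$
Since $\sum_l1/\gamma_l\le4/\epsilon$, we get $\sum_lE_l\le L^2\epsilon+CW/\epsilon$. Also, (5) gives $\|\tilde v-\widehat v(\pi^\star)\|\le\epsilon+W/\epsilon$. Taking the supremum over $\theta$ yields
$$\|v(\pi^\star)-\widehat v(\pi^\star)\|\le(L^2+3)\epsilon+(1+C/c_1)\chi.$$
Here $C$ does not depend on $c_1$, so the right side is at most $b(\pi^\star)$ for large $c_1$. Take $\alpha=(v(\pi^\star)-\widehat v(\pi^\star))/b(\pi^\star)$. ∎

### B.4 Bounding the error of greedy policies (Proposition 3.2)

*Concentration.* Condition on the reward lists. The nets $\mathcal N_l(\widehat r)$ then depend only on the profile. For a given profile, call $V_0$ a *link of order $0$*. For $l\ge1$, a *link of order $l$* is a function $V_\theta-V_{\theta'}$ with
$$\theta\in\mathcal N_l(\widehat r),\qquad\theta'\in\mathcal N_{l-1}(\widehat r),\qquad|\theta-\theta'|_{\widehat r}\le3\gamma_l.$$
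By (4), a link of order $l$ is bounded by $3\gamma_l$.

Fix a nondecreasing sequence of at most $J$ profiles. Let $Z_x$ be the least $Z\ge0$ such that
$$|(\widehat p_x-p_x)\Delta|\le\frac1{\gamma_l}\left(\sqrt{\frac{2Z\,\mathrm{Var}_{p_x}(\Delta)}{N(x)}}+\frac{2Z}{N(x)}\right) \tag{7}$$
for every profile of the sequence in which $x$ is open, every $l$, and every link $\Delta$ of order $l$.

If $x$ belongs to step $h$, the values $\Delta(h+1,\cdot)$ depend only on the model lists of later steps. Condition on those lists. For $\lambda\ge3\kappa$, Bernstein's inequality (D1) gives
$$\Pr(Z_x>\lambda)\le2J\sum_{l\ge0}e^{(2\kappa-\lambda)4^l}\le e^{3\kappa-\lambda}.$$
So the conditional expectation of $e^{Z_x/2}$ is at most $2e^{3\kappa/2}\le e^{2\kappa}$. The variables $Z_x$ of one step are conditionally independent. Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb E\exp(\frac12\sum_xZ_x)\le e^{2\kappa D}$. Thus
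$$\Pr\Big(\sum_xZ_x>8\kappa D\Big)\le e^{-2\kappa D}.$$

A sequence is determined by its length and by the first block, if any, in which each pair reaches each positive level. There are at most $(J+1)^{J+1}\le e^{\kappa D}$ sequences. With probability at least $1-e^{-\kappa D}\ge1-\delta/10$, all of them have $\sum_xZ_x\le8\kappa D$. We use the numbers $Z_x$ of the sequence that occurs.

*Chaining.* Fix a block and $\theta\in\mathcal N_L(\widehat r)$. Let $\mu=\mu^{\pi^\theta,p}$ and $W=\sum_x\mu(x)Z_x/N(x)$. Choose $\theta_l\in\mathcal N_l(\widehat r)$ within $\gamma_l$ of $\theta$, with $\theta_L=\theta$. The links $\Delta_0=V_0$ and $\Delta_l=V_{\theta_l}-V_{\theta_{l-1}}$ sum to $V_\theta$. Put
$$E=\sum_{l=0}^L\sum_x\mu(x)\,|(\widehat p_x-p_x)\Delta_l|.$$
Unrolling the definition of $V_\theta$ along the stopped true process gives
$$V_\theta(1,s_0)\le\sum_x\mu(x)\theta(\widehat r(x))+2\chi^{\pi^\theta,p}+E.$$
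It remains to bound $E$.

Let $\Phi_l=V_\theta-V_{\theta_l}$, so that $|\Phi_l|\le\gamma_l$. At the pair $x$ that $\pi^\theta$ chooses in $(h,s)$,
$$\Phi_l(h,s)\le Q_\theta(x)-Q_{\theta_l}(x)\le(1-q(x))\big(\gamma_l\bar r(x)+\widehat p_x\Phi_l\big).$$
So Lemma B.1 applies with $P=p$, $g=\gamma_l$ and $e(x)=|(\widehat p_x-p_x)\Phi_l|$. It also applies to $\Phi_{-1}:=V_\theta$ with $g=3$.

Each $\Phi_l$ equals $\sum_{j>l}\Delta_j$, so in every case $\sum_x\mu(x)e(x)\le E$. Since $\Delta_l=\Phi_{l-1}-\Phi_l$, it follows that
$$\sum_x\mu(x)\mathrm{Var}_{p_x}(\Delta_l)\le C(\gamma_l^2+\gamma_lE).$$
Combine this with (7), Cauchy–Schwarz and $\gamma_l\ge\epsilon/2$ to get
$$E\le CL\Big(\sqrt W+\sqrt{WE/\epsilon}+W/\epsilon\Big).$$
Solving for $E$ gives $E\le C(L\sqrt W+L^2W/\epsilon)\le\epsilon+CL^2W/\epsilon$. ∎

### B.5 Final guarantee (Theorem 3.3)

Assume the events of Lemma 3.1, Proposition 3.2 and Lemma A.1. Program (2) has a nonempty compact feasible set, so its maximum is attained. By Lemma 3.1, every target has $f(z)\ge f(v(\pi^\star))$.

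*One rehearsal.* Define
$$\bar Y_t=\mathbb E_tY_t=\sum_{x\text{ open}}w_t(x)\widehat r(x),\qquad\omega_t=\sum_xw_t(x)q_t(x),\qquad W_t=\sum_{x\text{ open}}\frac{w_t(x)Z_x}{N_t(x)}.$$
Couple the stopped true process, the rehearsal and a full episode of $\tilde\pi_t$ along one trajectory. They end in this order. With $\mu_t=\mu^{\tilde\pi_t,p}$, this gives
$$\mu_t\le w_t\mathbf 1_{\text{open}}\le\mu^{\tilde\pi_t},\qquad\sum_x(\mu^{\tilde\pi_t}-\mu_t)(x)\,\bar r(x)\le\chi^{\tilde\pi_t,p}\le\omega_t.$$
Consequently $\|\bar Y_t-\sum_x\mu_t(x)\widehat r(x)\|\le\omega_t$. Using (5) and $\beta\ge\kappa/\epsilon$, we also obtain
$$\|\bar Y_t-v(\tilde\pi_t)\|\le\epsilon+2\omega_t. \tag{8}$$
Now apply (3) to $\theta_t$ and Proposition 3.2 to $\tilde\theta_t$. Replacing $\theta_t$ by $\tilde\theta_t$ and back costs at most $2\epsilon$. Hence
$$\theta_t(z-\bar Y_t)\le(L^2+6)\epsilon+3\omega_t+CL^2W_t/\epsilon. \tag{9}$$

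*One block.* Consider a block with $m$ rehearsals, target $z$ and mixture $\bar\pi$. For the analysis, run a second copy of the rule on the vectors $(Y_t-\bar Y_t)/2\in\mathcal Y$, and call its outputs $\theta'_t$. The triangle inequality and Lemma 2.2 for both copies give
$$\begin{aligned}
m\|z-v(\bar\pi)\|&\le\Big\|\sum_t(z-Y_t)\Big\|+\Big\|\sum_t(Y_t-\bar Y_t)\Big\|+\sum_t\|\bar Y_t-v(\tilde\pi_t)\|\\
&\le\sum_t\Big[\theta_t(z-\bar Y_t)+(\theta'_t-\theta_t)(Y_t-\bar Y_t)+\|\bar Y_t-v(\tilde\pi_t)\|\Big]+4m\epsilon+CL\sqrt{\kappa m}.
\end{aligned}$$

*All blocks.* The terms $(\theta'_t-\theta_t)(Y_t-\bar Y_t)$ are martingale differences bounded by $4$. By Azuma's inequality, their sum over all $K$ rehearsals is at most $C\sqrt{K\iota}$ with probability at least $1-\delta/10$. Lemma A.1 gives
$$\sum_t\omega_t\le15\beta\iota D,\qquad\sum_tW_t\le80\iota\kappa D.$$
The square roots of the block lengths sum to at most $\sqrt{JK}$. Using (8), (9) and $K\epsilon=\kappa D/\epsilon=\sqrt{\kappa DK}$, we conclude that
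$$\sum_{\text{blocks}}m\,\|z-v(\bar\pi)\|\le C\iota^3\sqrt{\kappa DK}\le CT\sqrt{DK}\,\iota^4.$$
There is no shortage, and each mixture is played at most $64m$ times. So the sum over real episodes is at most $64$ times this bound. The failure probabilities add up to less than $\delta$. ∎

## C Analysis: lower bound (Section 5)

### C.1 A separated family of means

**Lemma C.1.** *There are $m\le d$ vectors $y_i$ of norm at most one, probabilities $\nu_i\ge1/(2d)$ summing to one, and a finite set $\mathcal U\subset\mathbb R^m$ with the following properties. Write $Mu=\sum_iu_i\sqrt{\nu_i}\,y_i$ and $\ell=\ln|\mathcal U|$.*

1. *We have $\ln2\le\ell\le Cd^2$, and $\|u\|_2^2\le\ell$ for all $u\in\mathcal U$.*
2. *Distinct $u,u'\in\mathcal U$ satisfy $\|M(u-u')\|\ge\rho$, where $\rho\ge cT/\ln 2d$.*
3. *Either $|\mathcal U|=2$, or there are unit vectors $e_1,e_2$ and functionals $\xi_1,\xi_2\in B^*$ with $\xi_i(e_j)=\mathbf 1\{i=j\}$ that vanish on every $y_i$.*

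Cauchy–Schwarz gives $\|Mu\|\le\|u\|_2$, so necessarily $\rho\le2\sqrt\ell$.

*Proof.* If $T$ is below a large absolute constant, take $m=1$, any unit vector $y_1$, and $\mathcal U=\{\pm\sqrt{\ln2}\}$.

Otherwise $d\ge2$. Choose an Auerbach basis $e_1,e_2$ of a two-dimensional subspace. Extend its coordinate functionals to $\xi_1,\xi_2\in B^*$ by Hahn–Banach. Let $\Pi z=\xi_1(z)e_1+\xi_2(z)e_2$, so that $\|I-\Pi\|\le3$. Take $x_1,\dots,x_d$ from (D5) and set
$$\nu_i=\frac{\|x_i\|^2+1/d}{2},\qquad y_i=\frac{(I-\Pi)x_i}{3\sqrt{2\nu_i}}.$$
Then $\|y_i\|\le1$ and property 3 holds. For a standard Gaussian vector $g$ we have $\mathbb E\|\Pi\sum_ig_ix_i\|\le2$. Hence $\mathbb E\|Mg\|\ge cT$.

Let $\mathcal K=M^*B^*$. It lies in the Euclidean unit ball $B_2$, and its support function is $u\mapsto\|Mu\|$. By (D6), some $\gamma\in[d^{-1/2},1]$ satisfies
$$\gamma\sqrt{\ln\mathrm{Cov}(\mathcal K,\gamma B_2)}\ge cT/\ln2d.$$
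Apply (D7) to $\mathcal K/\gamma$ within the span of $\mathcal K$, and recall that a maximal separated set is a cover. We obtain a set $\mathcal U_0\subset B_2$ that is $c\gamma$-separated in $\|M\cdot\|$ and has
$$\gamma\sqrt{\ln|\mathcal U_0|}\ge cT/\ln2d.$$
This set is also $c\gamma$-separated in the Euclidean norm. Comparing volumes gives $\ln|\mathcal U_0|\le Cd^2$. Take $\mathcal U=\sqrt{\ln|\mathcal U_0|}\;\mathcal U_0$. ∎

### C.2 The instances

Use the initial state $s_0$, a complete binary tree of depth $k_0=\lfloor\log_2S\rfloor-2$, and an absorbing state. The learner may wait in $s_0$, but must move to the root in one of the first $\lfloor H/2\rfloor$ steps. Moves in the tree are deterministic, and surplus actions duplicate others. Every action at a leaf leads to the absorbing state.

An *arm* is a reachable pair whose state is a leaf. Each episode pulls exactly one arm. The number of arms is
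$$n=\lfloor H/2\rfloor\,2^{k_0}A\ge\max\{32,\ HSA/24\}.$$
Only arms give rewards. Put $N=\lceil4K/n\rceil$ and $\eta=(200N)^{-1/2}$. The assumption on $K$ ensures that
$$N\le5K/n\le K/4,\qquad\eta\sqrt{2d\ell}\le1,\qquad\eta\sqrt\ell\,n^2\le1/16. \tag{10}$$

Each arm $j\in[n]$ has a *tag* $\tau_j$, whose purpose is to stop a mixture of arms from imitating a single arm. If $|\mathcal U|=2$, let $\tau_j=0$. Otherwise let
$$\tau_j=(a_je_1+a_j^2e_2)/4,\qquad a_j=j/n.$$

Arm $j$ also has an unknown parameter $u^j\in\mathcal U$. An arm with parameter $u$ draws an outcome $(i,\pm)$ with probability
$$P_u(i,\pm)=\tfrac12\big(\nu_i\pm\eta u_i\sqrt{\nu_i}\big)$$
and pays $\tau_j\pm y_i/2$. These are valid probabilities by (10). The mean reward is $\tau_j+\eta Mu/2$. Condition (1) holds with $\bar r=1$ at arms and $\bar r=0$ elsewhere. We reveal the outcome $(i,\pm)$, which can only help the learner.

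### C.3 Good and bad parameters

We split $\mathcal U$ by a second-moment argument of the kind used for soft covering in information theory.

**Lemma C.2.** *There are disjoint nonempty sets $\mathcal G,\mathcal B\subset\mathcal U$ such that the uniform mixtures of $P_u^{\otimes N}$ over $\mathcal G$ and over $\mathcal B$ are within $1/8$ in total variation.*

*Proof.* Let $\Lambda_u$ be the density of $P_u^{\otimes N}$ with respect to $P_0^{\otimes N}$. The chi-squared divergence of $P_u$ from $P_0$ is $\eta^2\|u\|_2^2$. So, in $L^2(P_0^{\otimes N})$,
$$\|\Lambda_u-1\|^2\le e^{\ell/200}-1\le e^\ell/200=|\mathcal U|/200.$$
Form $n_0=\lfloor|\mathcal U|/2\rfloor\ge|\mathcal U|/3$ disjoint couples of parameters. For each couple, an independent fair coin sends one member to $\mathcal G$ and the other to $\mathcal B$. Cross terms vanish in expectation. The expected squared $L^2$ distance between the two mixture densities is therefore at most
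$$\frac{4}{n_0}\cdot\frac{|\mathcal U|}{200}\le\frac{12}{200}.$$
For some outcome of the coins, the total variation distance is at most $\frac12\sqrt{12/200}<1/8$. ∎

Let $\zeta=\eta\rho/12$, and define the $1$-Lipschitz utility
$$f(z)=\max\{0,\ \zeta-\mathrm{dist}(z,\mathcal Z)\},\qquad\mathcal Z=\{\tau_j+\eta Mu/2:\ j\in[n],\ u\in\mathcal G\}.$$

**Lemma C.3.** *Suppose that $u^{j^\star}\in\mathcal G$ and that all other arms have parameters in $\mathcal B$. Then the optimal utility is $\zeta$. Every policy that pulls $j^\star$ with probability at most $3/4$ has utility $0$.*

*Proof.* Always pulling $j^\star$ attains the maximum $\zeta$ of $f$. A policy that pulls arm $i$ with probability $t_i$ has value
$$v=\sum_it_i\big(\tau_i+\eta Mu^i/2\big).$$
If $|\mathcal U|=2$, then $\mathcal Z$ is one point. Its distance from $v$ is at least $(1-t_{j^\star})\eta\rho/2$, which is at least $\zeta$ when $t_{j^\star}\le3/4$.

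Otherwise, suppose that $\|v-\tau_j-\eta Mu/2\|<\zeta$ for some $j$ and some $u\in\mathcal G$. Applying $\xi_1$ and $\xi_2$ gives
$$\Big|\sum_it_ia_i-a_j\Big|\le4\zeta,\qquad\Big|\sum_it_ia_i^2-a_j^2\Big|\le4\zeta.$$
Thus $\sum_it_i(a_i-a_j)^2\le12\zeta=\eta\rho$. The numbers $a_i$ are $1/n$ apart, so (10) gives
$$1-t_j\le\eta\rho n^2\le1/8.$$
Applying $I-\Pi$ instead gives $\|M(\sum_it_iu^i-u)\|<\rho/2$. Moreover,
$$\Big\|M\Big(\sum_it_iu^i-u^j\Big)\Big\|\le2\sqrt\ell\,(1-t_j)\le2\sqrt\ell\,\eta\rho n^2\le\rho/8.$$
Hence $\|M(u^j-u)\|<\rho$, which forces $u^j=u\in\mathcal G$. So $j=j^\star$ and $t_{j^\star}\ge7/8$. ∎

### C.4 Proof of Theorem 5.1

Fix a learner. First draw all parameters independently and uniformly from $\mathcal B$. Some arm $j^\star$ is pulled at most $K/n$ times in expectation. By Markov's inequality, it is pulled at most $N$ times with probability at least $3/4$.

Now draw $u^{j^\star}$ uniformly from $\mathcal G$ instead. Whether $j^\star$ is pulled at most $N$ times depends only on its first $N$ outcomes, the outcomes of the other arms, and the learner's randomness. By Lemma C.2, this event still has probability at least $5/8$. The expected number of pulls of $j^\star$ is thus at most $N+3K/8\le5K/8$.

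It follows that, in expectation, at most $5K/6$ of the policies $\pi_k$ pull $j^\star$ with probability above $3/4$. By Lemma C.3, every other episode has regret $\zeta$. Averaged over the parameters,
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac{K\eta\rho}{72}\ge\frac{cT\sqrt{HSAK}}{\ln2d},$$
where we used $\eta\ge\sqrt{n/(1000K)}$. Some fixed choice of the parameters has at least this expected regret. ∎

## D Concentration and geometric tools

**(D1) Bernstein inequalities.** Take $N$ i.i.d. variables in an interval of length $g$, with variance $\sigma^2$ and empirical variance $\widehat\sigma^2$ (normalized by $N$). With probability at least $1-2e^{-\lambda}$, the sample mean is within $\sqrt{2\sigma^2\lambda/N}+g\lambda/(3N)$ of the true mean. With probability at least $1-3e^{-\lambda}$, it is within $\sqrt{2\widehat\sigma^2\lambda/N}+3g\lambda/N$ (Audibert et al., 2009).

**(D2) Adapted indicators.** Let $X_t\in\{0,1\}$ be adapted, with conditional means $w_t$. With probability at least $1-e^{-\iota}$ each, the following hold for all $m$:
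$$\sum_{t\le m}X_t\le2\sum_{t\le m}w_t+\iota,\qquad\sum_{t\le m}w_t\le2\sum_{t\le m}X_t+2\iota.$$
These are Ville's inequality for the supermartingales $\exp\sum_t(X_t-2w_t)$ and $\exp\sum_t(w_t/2-X_t)$.

**(D3) Exponential weights** (Cesa-Bianchi and Lugosi, 2006). Suppose that in each round the gains of $n$ experts lie in an interval of known length $g$. Exponential weights with a decreasing learning rate has regret at most $Cg\sqrt{m\ln n}$ after every number $m$ of rounds.

**(D4) Covering and shattering** (Alon et al., 1997). A function class shatters points $y_1,\dots,y_k$ at scale $\gamma$ if there are thresholds $\tau_i$ such that, for every sign vector $\sigma$, some function $\phi$ in the class has $\sigma_i(\phi(y_i)-\tau_i)\ge\gamma$ for all $i$. Suppose that a class of $[-1,1]$-valued functions on $n$ points shatters at most $k$ points at scale $c\gamma$, where $\gamma\le1$. Then it contains a $\gamma$-net in the supremum norm whose size has logarithm at most $C(k+1)\ln^2(2n/\gamma)$.

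**(D5) Few vectors suffice** (Tomczak-Jaegermann, 1979, with the equivalence of Gaussian moments). Every $d$-dimensional normed space contains $x_1,\dots,x_d$ with $\sum_i\|x_i\|^2=1$ and $\mathbb E\|\sum_ig_ix_i\|\ge cT$, where the $g_i$ are independent standard Gaussians.

**(D6) Dudley's inequality.** Let $\mathrm{Cov}(\mathcal K,\mathcal K')$ be the least number of translates of $\mathcal K'$ that cover $\mathcal K$. For $\mathcal K\subset B_2\subset\mathbb R^d$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{u\in\mathcal K}\langle g,u\rangle\le C+C\int_{d^{-1/2}}^1\sqrt{\ln\mathrm{Cov}(\mathcal K,\gamma B_2)}\,d\gamma.$$

**(D7) Duality of entropy** (Artstein et al., 2004). Every symmetric convex body $\mathcal K$ in a Euclidean space, with polar $\mathcal K^\circ$, satisfies
$$\ln\mathrm{Cov}(\mathcal K,B_2)\le C\ln\mathrm{Cov}(B_2,c\mathcal K^\circ).$$
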